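# Gradient-Free Distributed Optimization with $n(N+n)$ Measurements per Digit

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, how many function measurements $N$ agents need in order to minimize the sum of their convex, possibly non-smooth, costs over a convex set in $\mathbb R^n$. An algorithm for directed networks is given that reaches accuracy $\varepsilon$ with at most $17\,n(N+n)\ln(36/\varepsilon)$ measurements in total. Earlier high-accuracy bounds were of order $Nn^2\ln(1/\varepsilon)$ or larger. With restarts, the algorithm converges almost surely to an optimal solution, and the optimality gap decays geometrically. Conversely, at high accuracy every randomized algorithm, even a centralized one, needs the same number of measurements up to a factor $O(\ln(2Nn))$ that does not depend on $\varepsilon$. This lower bound is new already for one agent. For $N\ge n$ it holds even for smooth costs with condition number two.

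## I. Introduction

In many multi-agent systems, such as sensor networks, robot teams and coupled engineering simulators, an agent has no formula for its cost. It learns the cost of a decision only by running an experiment or a simulation. When these measurements dominate the expense of a distributed algorithm, the basic question is how many of them the network must make.

Most gradient-free methods estimate a gradient along a random direction [1], [2], [3]. This approach has been carried over to networks in, *e.g.*, [4], [5]. Pang and Hu [6] combined the two-scale estimator of [2] with the surplus method of [7] to treat non-smooth costs on directed graphs. They obtained exact convergence to an optimal solution for square-summable step-sizes, and the rate $O(\ln t/\sqrt t)$ for step-sizes of order $1/\sqrt t$. For non-smooth costs, all these guarantees require a number of measurements that grows at least like $\varepsilon^{-2}$. Geometric rates for distributed gradient-free methods rely on smoothness together with strong convexity or gradient domination [8], [9].

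Cutting-plane methods avoid such assumptions. A single convex function can be minimized from $n^2\ln(1/\varepsilon)$ values, up to logarithmic factors [10], [11]. For a sum of $N$ costs, this count is multiplied by $N$. The method of Dong *et al.* [12] does better when each cost involves few coordinates, but gives no saving in general.

Lower bounds for exact values are recent. Kerger [13] proved a nearly quadratic bound in $n$ for deterministic algorithms, and Zhang *et al.* proved one for randomized algorithms (see [14, Theorem 3.3]). Dorn *et al.* [14] obtained the two separate bounds $\Omega(n^2)$ and $\Omega(n\ln(1/\varepsilon))$. These results concern one function. The finite-sum bounds of [15] concern gradient and proximal oracles in high dimension.

In this paper, we aim to find the number of measurements that the problem of [6] requires. The contributions are the following.

1. The factors $N$ and $n^2$ need not multiply. We give a distributed algorithm that uses $O(n(N+n)\ln(1/\varepsilon))$ measurements (Theorem 1). This improves on [10], [11], [12] by a factor of order at least $\min\{N,n\}$. All measurements are made at feasible points, and polynomially small errors are tolerated.
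2. In [6], convergence to a solution and the rate are obtained under different step-sizes. We obtain almost sure convergence to a solution together with a geometric rate (Theorem 2).
3. We prove that $\Omega(n(N+n)\ln(1/\varepsilon)/\ln(2Nn))$ measurements are necessary at high accuracy (Theorem 3). For $N=1$, this replaces the sum $n^2+n\ln(1/\varepsilon)$ of [14] by the product $n^2\ln(1/\varepsilon)/\ln(2n)$. Together with known low-accuracy results, it determines the complexity in every regime (Corollary 1).

Several ingredients are borrowed. Separate epigraph variables for groups of summands are used in multicut methods [16], [17], and refining only some summands per step appears in [12], [18]. The center-of-gravity method and hard instances given by maxima of linear forms are classical [19]. Hiding perturbations in nested balls is the idea behind the $n\ln(1/\varepsilon)$ bound of [14]. What is new in the algorithm is the use of $\min\{N,n\}$ groups, with plain values deciding which single group estimates a gradient. What is new in the lower bound is that every scale costs order $n(N+n)$ measurements.

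Section II states the problem and Section III gives the algorithm. Section IV contains the upper and lower bounds. Section V compares them with earlier work, and Section VI concludes.

## II. Problem Formulation

Agents $1,\dots,N$ exchange messages along the edges of a directed graph $\mathcal G$. They wish to solve

$$\min_{x\in\mathcal X}\ f(x)=\sum_{i=1}^N f_i(x).\tag{1}$$

The set $\mathcal X\subseteq\mathbb R^n$ is closed and convex, and contains a Euclidean ball $B(x^\circ,r)$ with $0<r\le1$. If $\mathcal X$ has empty interior, we work in its affine hull. The agents know $\mathcal X$, $N$ and the constant $L$ below. We write $f^\star$ for the optimal value, $\mathcal X^\star$ for the solution set, $\bar f=f/N$ and $\bar f^\star=f^\star/N$.

**Assumption 1.** $\mathcal G$ is strongly connected, with diameter $\Delta$.

**Assumption 2.** Every $f_i$ is convex and $L$-Lipschitz on $\mathcal X$, and $\mathcal X^\star\neq\emptyset$.

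A *measurement* is the evaluation of one $f_i$ at one point. If $\mathcal X$ has diameter at most $D$, a point $x\in\mathcal X$ is an *$\varepsilon$-solution* when

$$\bar f(x)-\bar f^\star\le\varepsilon LD .$$

In the lower bounds, an *algorithm* is any sequence of measurable rules that choose the next measurement from a random seed and all earlier answers. Its estimate after $T$ measurements is $\hat x(T)\in\mathcal X$. Communication and computation are free, and the answers are exact.

Let $Q(N,n,\varepsilon)$ be the least $T$ such that, for every $L$, $D$ and $\mathcal X$ of diameter at most $D$, some algorithm returns an $\varepsilon$-solution after $T$ measurements with probability at least $2/3$ on every instance. The letters $c,C$ denote positive absolute constants that may change from line to line.

## III. Algorithm

Let $\mathcal X$ be bounded, and rescale so that $L=D=1$. Given $\varepsilon\in(0,1/3]$, set

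$$\gamma=\frac{\varepsilon}{12},\quad K=\Big\lceil 5n\ln\frac3\gamma\Big\rceil,\quad \beta_1=\frac{\gamma r}{2n},\quad \beta_2=\frac{\varepsilon\gamma\beta_1}{nK},\quad \nu=\frac{\gamma\beta_2}{2n}.$$

Let $\mathcal X'=(1-\gamma)\mathcal X+\gamma x^\circ$, so that $\mathcal X'+B(0,\gamma r)\subseteq\mathcal X$.

Split the agents into $m=\min\{N,n\}$ non-empty groups $\mathcal V_1,\dots,\mathcal V_m$ of size at most $\lceil N/n\rceil$. Define

$$F_g=\frac1{|\mathcal V_g|}\sum_{i\in\mathcal V_g}f_i,\qquad w_g=\frac{|\mathcal V_g|}N,\qquad\text{so that}\quad \bar f=\sum_{g=1}^m w_gF_g .$$

To *read* group $g$ at $x$, its members measure their costs at $x$, and all agents agree on a number $\tilde F_g(x)$ with $|\tilde F_g(x)-F_g(x)|\le\nu$. The error is otherwise arbitrary.

The *pseudo-gradient* of group $g$ at $x\in\mathcal X'$ is the vector $d$ with entries

$$d_j=\frac{\tilde F_g(x+\beta_1\xi+\beta_2e_j)-\tilde F_g(x+\beta_1\xi)}{\beta_2},\qquad j=1,\dots,n.\tag{2}$$

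Here $\xi$ is uniform on $[-1,1]^n$, drawn afresh by agent 1 and broadcast. Computing $d$ takes $n+1$ readings of that group only.

The agents first read $b_g=\tilde F_g(x^\circ)$ for all $g$ and form

$$P_0=\mathcal X'\times\prod_{g=1}^m[b_g-2,\,b_g+3]\subset\mathbb R^{n+m}.$$

Points of $P_0$ are written $(x,t)$, where $t_g$ is a budget for the cost of group $g$. For $k=0,\dots,K-1$, the agents perform the following steps.

1. Compute the centroid $(x_k,t_k)$ of $P_k$, and read every group at $x_k$.
2. If $\tilde F_g(x_k)>t_{k,g}+4\gamma$ for some $g$, take the first such $g$, compute its pseudo-gradient $d_k$ at $x_k$, and set
$$P_{k+1}=\{(x,t)\in P_k:\ t_g-t_{k,g}\ge d_k^\top(x-x_k)\}.\tag{3a}$$
3. Otherwise set
$$P_{k+1}=\{(x,t)\in P_k:\ w^\top t\le w^\top t_k\}.\tag{3b}$$

The output $\hat x$ is the point $x_k$ with the smallest value of $\sum_gw_g\tilde F_g(x_k)$.

The number of groups balances two costs. With one group, a pseudo-gradient involves the whole network. With $N\gg n$ groups, the dimension of $P_0$ is of order $N$, and the number of iterations grows with it. With $\min\{N,n\}$ groups, the dimension is at most $2n$ and each iteration takes $O(N+n)$ measurements.

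To carry out the readings, the agents fix once two shortest-path trees, one directed towards agent 1 and one away from it. Partial sums travel up the first tree and results travel down the second. An iteration then takes $O(\Delta)$ rounds and $O(n)$ real numbers per link. No weighting matrix is needed. Since readings may be inexact, one can instead run the surplus protocol of [7] to tolerance $\nu$, followed by max-consensus so that all agents hold the same number.

## IV. Convergence Analysis

Subsection IV-A prepares the tools for both bounds, and Subsection IV-B proves the theorems.

### A. Auxiliary Lemmas

The first two lemmas serve the upper bound.

**Lemma 1** (Grünbaum [20]). *A closed half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.*

The next lemma adapts an argument of [11]. As in [2], [6], a perturbation of size $\beta_1$ keeps differences of the smaller size $\beta_2$ away from the kinks.

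**Lemma 2.** *Fix $g$ and $x\in\mathcal X'$. With probability at least $1-\varepsilon/K$, the vector (2) satisfies*

$$F_g(y)\ge F_g(x)+d^\top(y-x)-3\gamma\qquad\text{for all }y\in\mathcal X.\tag{4}$$

**Proof.** Let $u=x+\beta_1\xi$. The points $u\pm\beta_2e_j$ lie in $B(x,\gamma r)\subseteq\mathcal X$, and $u$ is interior to $\mathcal X$. Let $d_j^+$ and $d_j^-$ be the exact forward and backward difference quotients of $F_g$ at $u$ along $e_j$, with step $\beta_2$. A subgradient $v$ at $u$ satisfies $\|v\|\le1$ and $d_j^-\le v_j\le d_j^+$.

Fix all entries of $\xi$ except the $j$-th, and write $d_j^+=\psi(s)$ with $s=\beta_1\xi_j$. Then $d_j^-=\psi(s-\beta_2)$ and $|\psi|\le1$. The mean of $d_j^+-d_j^-$ over $s$ is therefore

$$\frac1{2\beta_1}\left(\int_{\beta_1-\beta_2}^{\beta_1}\psi-\int_{-\beta_1-\beta_2}^{-\beta_1}\psi\right)\le\frac{\beta_2}{\beta_1}.$$

By Markov's inequality, $\sum_j(d_j^+-d_j^-)\le\gamma$ except with probability $n\beta_2/(\gamma\beta_1)=\varepsilon/K$. On this event $\|d-v\|\le\gamma+2n\nu/\beta_2=2\gamma$. Since $2\|u-x\|\le\gamma$ and $\|y-x\|\le1$,

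$$F_g(y)\ge F_g(u)+v^\top(y-u)\ge F_g(x)+v^\top(y-x)-\gamma\ge F_g(x)+d^\top(y-x)-3\gamma.\qquad\blacksquare$$

The remaining results serve the lower bound. We start with a standard fact.

**Lemma 3.** *Let $a_1,\dots,a_M$ be independent $\mathcal N(0,\sigma^2I_n)$ vectors, and let a deterministic strategy adaptively observe finitely many numbers of the form $a_j^\top y$. Given the observations, the $a_j$ are independent Gaussian vectors with covariances $\sigma^2\Pi_j$. Here $\Pi_j$ projects onto the orthogonal complement of the points at which $a_j$ was observed.*

**Proof.** Use induction on the number of observations. Given the past, the next pair $(j,y)$ is fixed. The answer reveals only the component of $a_j$ along $\Pi_jy$, which is independent of the orthogonal components and of the other vectors. $\blacksquare$

A *search problem* consists of a random element $\omega$, a target $p(\omega)\in\mathbb R^n$ with $\|p\|\le1/8$, and an oracle that answers a query $(i,y)$ with a real number $O_\omega(i,y)$. Call it *$(q,\delta)$-hard* if, for every deterministic adaptive strategy, the probability that one of its first $q$ query points lies within distance $\delta$ of $p$ is at most $1/4$.

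Fix a smooth radial cutoff $\chi$, with the same profile in every dimension, that equals $1$ for $\|y\|\le1/2$ and $0$ for $\|y\|\ge1$. There is an absolute constant $\kappa\in(0,1/8]$ such that the Hessian of $\chi(y)\,a^\top y$ has operator norm at most $1/3$ whenever $\|a\|\le\kappa$.

**Lemma 4.** *The following search problems are $(q,\delta)$-hard.*

1. *The vectors $a_1,\dots,a_N$ are independent $\mathcal N\big(0,\frac{\kappa^2}{2Nn}I_n\big)$, conditioned on $\max_i\|a_i\|\le\kappa$, and*
$$O_\omega(i,y)=a_i^\top y,\qquad p=-\frac1N\sum_ia_i,\qquad q=\Big\lceil \frac{Nn}2\Big\rceil,\qquad\delta=\frac{\kappa}{16N^2n^2}.$$
2. *Let $n\ge64$ and $M=\lfloor n/16\rfloor$. The columns of $A=[a_1,\dots,a_M]$ are independent $\mathcal N\big(0,\frac1{144n}I_n\big)$, conditioned on all singular values of $A$ lying in $[1/24,1/8]$. The target $p$ minimizes $\varphi(y)=\frac12\|y\|^2+\max_ja_j^\top y$, and*
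$$O_\omega(i,y)=\max_ja_j^\top y,\qquad q=\Big\lfloor \frac{nM}{144}\Big\rfloor,\qquad\delta=n^{-3}.$$

**Proof.** See the Appendix. $\blacksquare$

We now place an independent copy of a search problem at every scale, so that the copies must be solved one after another.

**Proposition 1.** *Take either problem of Lemma 4. There is a random instance of (1) on the unit ball, with $L=6$, such that for every algorithm, every $T$, and every positive integer $S\ge2T/q$,*

$$\mathbb P\Big(\bar f(\hat x(T))-\bar f^\star<(\delta/4)^{4S}\Big)\le e^{-S/8}.\tag{5}$$

*For the first problem, every $f_i$ is $\frac23$-strongly convex and has a $\frac43$-Lipschitz gradient. In both cases the costs are defined on $\mathbb R^n$ and may be measured anywhere.*

**Proof.** Let $\omega_1,\omega_2,\dots$ be independent copies of the problem, with targets $p_1,p_2,\dots$. For a ratio $\lambda\le\delta$ chosen below, define

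$$y_1(x)=x,\qquad y_{s+1}(x)=\frac{y_s(x)-p_s}{\lambda},\qquad B_s=\{x:\|y_s(x)-p_s\|\le\delta\}.$$

Since $\delta\le1/8$, we have $\|y_s\|\le1/4$ on $B_s$, and hence $B_{s+1}\subseteq B_s$. The point $z=\sum_{s\ge1}\lambda^{s-1}p_s$ satisfies

$$\|y_s(z)\|\le\tfrac14,\qquad\|y_s(z)-p_s\|\le\tfrac\lambda4\qquad\text{for all }s.\tag{6}$$

In parts (A) and (B) we construct costs $f_i$ and truncations $f_i^{[s]}$ with three properties.

- (P1) $f_i=f_i^{[s]}$ outside $B_s$.
- (P2) $f_i^{[s]}(x)$ can be computed from $\omega_1,\dots,\omega_{s-1}$ and the single answer $O_{\omega_s}(i,y_s(x))$.
- (P3) $\bar f(x)-\bar f(z)\ge(\delta/4)^{4s}$ outside $B_s$.

In part (C) we deduce (5).

*(A) Costs for the first problem.* Take $\lambda=\delta$, write $\omega_s=(a_{s,1},\dots,a_{s,N})$, and let

$$f_i(x)=\tfrac12\|x\|^2+\sum_{s\ge1}\delta^{2(s-1)}\chi(y_s(x))\,a_{s,i}^\top y_s(x).$$

Let $f_i^{[s]}$ keep the first $s$ terms of the series. Term $s+1$ vanishes outside $B_s$, which gives (P1). Property (P2) holds because the map $y_s$ depends only on $\omega_1,\dots,\omega_{s-1}$.

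The Hessian of term $s$ has norm at most $1/3$ and is supported on the shell $1/2\le\|y_s\|\le1$. These shells are disjoint, so every $f_i^{[s]}$ has Hessian between $\frac23I$ and $\frac43I$. The series and its gradient converge uniformly, so $f_i$ has the stated strong convexity and smoothness. Since $\nabla f_i(x)=x$ on the unit sphere, $f_i$ is $6$-Lipschitz on the ball.

By (6), every cutoff is locally constant at $z$. Hence $\nabla\bar f(z)=z-\sum_s\delta^{s-1}p_s=0$. Outside $B_s$, (6) also gives $\|x-z\|\ge\frac34\delta^s$. Strong convexity then yields $\bar f(x)-\bar f(z)\ge\frac3{16}\delta^{2s}$, which implies (P3).

*(B) Costs for the second problem.* Take $\lambda=\delta^2/4$ and $\theta=\lambda^2/4$. Let $\varphi_s$ be the function $\varphi$ of copy $s$, and $\varphi_s^\star$ its minimum. Its linear forms have norm at most $1/8$. So $\varphi_s^\star\in[-1/128,0]$, $\varphi_s$ is $1$-Lipschitz on $B(0,1/4)$, and

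$$\varphi_s^\star+\tfrac12\|y-p_s\|^2\le\varphi_s(y)\le1+\|y\|^2.\tag{7}$$

Define offsets $o_1=0$ and $o_{s+1}=o_s+\theta^{s-1}(\varphi_s^\star+\delta^2/8)$. Give every agent the cost

$$h=\sup_{s\ge1}h_s,\qquad h_s(x)=o_s+\theta^{s-1}\varphi_s(y_s(x)),$$

and let $f_i^{[s]}=\max_{j\le s}h_j$. Since $o_s$ depends only on $\omega_1,\dots,\omega_{s-1}$, (P2) holds.

For (P1), fix $J$ and put $H_s=\theta^{1-s}(\max_{s\le j\le J}h_j-o_s)$. For $s<J$,

$$H_s=\max\{\varphi_s(y_s),\ \varphi_s^\star+\delta^2/8+\theta H_{s+1}\}.$$

We claim that $H_s\le1+\|y_s\|^2$. This holds for $s=J$ by (7). If it holds for $s+1$, then

$$\varphi_s^\star+\delta^2/8+\theta H_{s+1}\le\varphi_s^\star+\tfrac14\delta^2+\tfrac14\|y_s-p_s\|^2.\tag{8}$$

The right side is at most $1+\|y_s\|^2$, so the claim follows by backward induction. Outside $B_s$, the right side of (8) is at most $\varphi_s(y_s)$ by (7). Letting $J\to\infty$ gives (P1). It also gives $-1/128\le h(x)\le1+\|x\|^2$. Thus the convex function $h$ varies by at most $6$ on $B(0,2)$, and is $6$-Lipschitz on the unit ball.

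For (P3), let $v_s=\min h_s=o_s+\theta^{s-1}\varphi_s^\star$. Then

$$v_{s+1}-v_s=\theta^{s-1}\big(\delta^2/8+\theta\varphi_{s+1}^\star\big)\in\theta^{s-1}\big[\delta^2/16,\ \delta^2/8\big].$$

By (6), $h_j(z)\le v_j+\theta^{j-1}\lambda/4\le v_{j+1}$ for every $j$. Hence

$$h(z)\le\lim_jv_j\le v_s+\theta^{s-1}\delta^2/4 .$$

Outside $B_s$, (7) gives $h(x)\ge v_s+\theta^{s-1}\delta^2/2$. The difference is at least $\theta^{s-1}\delta^2/4\ge\theta^s\ge(\delta/4)^{4s}$.

*(C) Counting measurements.* Fix the seed. Modify the algorithm so that all its measurements after the $T$-th are made at $\hat x(T)$. Let $\tau_s$ be the index of the first measurement made in $B_s$, and let $\tau_0=1$. The $\tau_s$ are non-decreasing. By (P1) and (P2), the copies $\omega_1,\dots,\omega_s$ determine $\tau_s$, all answers before it, and the request made at time $\tau_s$.

Let $I_s$ indicate the event that $\tau_{s-1}<\infty$ and $\tau_s<\tau_{s-1}+q$. Condition on $\omega_1,\dots,\omega_{s-1}$, and suppose $\tau_{s-1}<\infty$. Continue the algorithm from time $\tau_{s-1}$, answering with $f_i^{[s]}$. By (P2), this is a deterministic strategy for the search problem $\omega_s$. By (P1), it makes the same requests as the true run up to and including time $\tau_s$. Lemma 4 therefore gives

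$$\mathbb E[I_s\mid\omega_1,\dots,\omega_{s-1}]\le1/4 .$$

By (P3), the event in (5) forces $\hat x(T)\in B_S$. In that case

$$T+1\ge\tau_S\ge1+q\Big(S-\sum_{s\le S}I_s\Big),$$

and so $\sum_{s\le S}I_s\ge S/2$. By the Azuma–Hoeffding inequality, this has probability at most $\exp(-2(S/4)^2/S)=e^{-S/8}$. Averaging over the seed completes the proof. $\blacksquare$

### B. Main Results

We present the cost of a prescribed accuracy (Theorem 1), exact convergence (Theorem 2), the lower bound (Theorem 3), and the complexity at all accuracies (Corollary 1).

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\mathcal X$ be bounded, and let $\varepsilon\in(0,1/3]$. With probability at least $1-\varepsilon$, algorithm (3) gives all agents the same $\varepsilon$-solution. It makes at most*

$$17\,n(N+n)\ln(36/\varepsilon)$$

*measurements in total, all at points of $\mathcal X$. No agent makes more than $1+(n+2)K$ of them.*

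**Proof.** The initialization takes $N$ measurements. Each iteration takes at most $N+(n+1)\lceil N/n\rceil\le3(N+n)$, and at most $n+2$ by any one agent. Since $3K+1\le17n\ln(36/\varepsilon)$, the counts follow.

By Lemma 2 and a union bound, with probability at least $1-\varepsilon$ all pseudo-gradients satisfy (4). We work on this event. Consider the convex set

$$\mathcal S=\{(x,t)\in P_0:\ t_g\ge F_g(x)\text{ for all }g\}.$$

When cut (3a) is made, $F_g(x_k)-3\gamma\ge\tilde F_g(x_k)-4\gamma>t_{k,g}$. By (4), every $(x,t)\in\mathcal S$ then satisfies

$$t_g\ge F_g(x)\ge t_{k,g}+d_k^\top(x-x_k).$$

So these cuts remove no point of $\mathcal S$.

Let $x'$ minimize $\bar f$ on $\mathcal X'$, so that $\bar f(x')\le\bar f^\star+\gamma$. Since $|F_g-b_g|\le2$ on $\mathcal X$, the set $\mathcal S$ contains both

$$z'=(x',F_1(x'),\dots,F_m(x'))\qquad\text{and}\qquad Z=\mathcal X'\times\prod_g[b_g+2,b_g+3].$$

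Hence it contains $Z_\gamma=(1-\gamma)z'+\gamma Z$. On $Z_\gamma$ we have $w^\top t\le\bar f(x')+5\gamma$. By Lemma 1 and $m\le n$,

$$\frac{\operatorname{vol}P_K}{\operatorname{vol}P_0}\le(1-1/e)^K<e^{-2K/5}\le(\gamma/3)^{2n}\le\gamma^{n+m}5^{-m}=\frac{\operatorname{vol}Z_\gamma}{\operatorname{vol}P_0}.$$

Some iteration $k$ therefore removes a point of $Z_\gamma$, and it must do so by cut (3b). At that iteration $w^\top t_k<\bar f(x')+5\gamma$, and no reading exceeded its budget by more than $4\gamma$. Thus

$$\bar f(x_k)\le w^\top t_k+4\gamma+\nu\le\bar f^\star+10\gamma+\nu .$$

The output rule loses at most $2\nu$ more, and $10\gamma+3\nu\le\varepsilon$. $\blacksquare$

**Remark 1.** Exact centroids give the explicit constant, but are expensive to compute. The proof uses only that every cut preserves $Z_\gamma$ until a good point has been found, and $Z_\gamma$ contains a ball of radius $\gamma(1-\gamma)r$. Given a separation oracle for $\mathcal X$, the centroids can therefore be replaced by the query points of a polynomial-time cutting-plane method such as [21]. The factor $\ln(36/\varepsilon)$ then becomes $O(\ln(nD/(\varepsilon r)))$.

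Our second result needs neither a target accuracy nor a bounded set. We use Tikhonov regularization with restarts. For $s=1,2,\dots$, let $R_s=2^{2^s}$. Stage $s$ runs algorithm (3), with exact readings and accuracy $R_s^{-3}$, on the set $\mathcal X\cap B(x^\circ,R_s)$ and the costs

$$f_i(x)+L\|x-x^\circ\|^2/R_s .$$

Let $\hat x(T)$ be the output of the last stage completed within $T$ measurements, or $x^\circ$ if there is none.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $x^\star$ be the point of $\mathcal X^\star$ nearest to $x^\circ$. Almost surely, $\hat x(T)\to x^\star$ and, for all sufficiently large $T$,*

$$\bar f(\hat x(T))-\bar f^\star\le L\big(\|x^\star-x^\circ\|^2+2\big)\exp\Big(-\frac{T}{400\,n(N+n)}\Big).$$

**Proof.** In stage $s$, the costs are $3L$-Lipschitz on a set of diameter at most $2R_s$. The failure probabilities $R_s^{-3}$ are summable. By Theorem 1 and the Borel–Cantelli lemma, almost surely the stage outputs $\hat x_s$ satisfy, for all large $s$,

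$$\bar f(\hat x_s)-\bar f^\star+\frac{L}{R_s}\|\hat x_s-x^\circ\|^2\le\frac L{R_s}\|x^\star-x^\circ\|^2+\frac{6L}{R_s^2}.$$

So the optimality gap is at most $L(\|x^\star-x^\circ\|^2+2)/R_s$, and $\limsup_s\|\hat x_s-x^\circ\|\le\|x^\star-x^\circ\|$. The sequence is thus bounded, and each cluster point is an optimal solution no farther from $x^\circ$ than $x^\star$. Hence $\hat x_s\to x^\star$.

For the rate, note that $\ln(36R_j^3)\le4\cdot2^j$. If stage $s+1$ is unfinished after $T$ measurements, then

$$T\le68\,n(N+n)\sum_{j\le s+1}2^j\le272\cdot2^s\,n(N+n).$$

Therefore $\ln R_s=2^s\ln2\ge T/(400\,n(N+n))$. $\blacksquare$

Our third result shows that the count in Theorem 1 and the exponent in Theorem 2 are optimal up to one logarithmic factor.

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following hold for all $N$ and $n$, with $\mathcal X$ the unit ball and $L=6$.*

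1. *If $\varepsilon\le(2Nn)^{-C}$, then*
$$Q(N,n,\varepsilon)\ge c\,n(N+n)\,\frac{\ln(1/\varepsilon)}{\ln(2Nn)}.$$
2. *For every algorithm there is a fixed instance on which, almost surely, for all sufficiently large $T$,*
$$\bar f(\hat x(T))-\bar f^\star\ge\exp\Big(-\frac{C\,T\ln(2Nn)}{n(N+n)}\Big).$$
3. *With $Nn$ in place of $n(N+n)$, both statements remain true when every $f_i$ is required to be $\frac23$-strongly convex with a $\frac43$-Lipschitz gradient.*

**Proof.** Use the second problem of Lemma 4 if $n\ge\max\{N,64\}$, and the first otherwise. In both cases $q\ge c\,n(N+n)$, and $(\delta/4)^4\ge(2Nn)^{-C_1}$ for an absolute constant $C_1$.

For part 1), suppose that $T$ measurements suffice, and apply (5) with $S=\max\{4,\lceil2T/q\rceil\}$. An $\varepsilon$-solution has gap at most $\varepsilon LD=12\varepsilon$. Since $e^{-S/8}<2/3$, we must have

$$12\varepsilon\ge(2Nn)^{-C_1(4+2T/q)}.$$

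Solving for $T$ gives the claim when $\varepsilon\le(2Nn)^{-C}$ and $C$ is large enough.

For part 2), apply (5) for every $T\ge1$ with $S=\lceil2T/q\rceil$. The probabilities are summable in $T$. By the Borel–Cantelli lemma, the bound holds for all large $T$, almost surely with respect to the instance and the seed together. Fubini's theorem then provides a fixed instance.

For part 3), repeat both arguments with the first problem, for which $q\ge Nn/2$. $\blacksquare$

**Remark 2.** Suppose $N\ge n$. The average agent then makes $O(n\ln(1/\varepsilon))$ measurements. By Theorem 3 with $N=1$, it would need about $n$ times as many, in the worst case, to minimize its own cost alone. Moreover, by part 3), smoothness and strong convexity can save at most a factor $O(\ln(2N))$ at high accuracy.

**Remark 3.** The load of the busiest agent in Theorem 1 is also optimal up to a logarithmic factor at high accuracy. To see this, give one agent the hard cost for $N=1$ and give all other agents the zero cost.

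**Corollary 1.** *There are absolute constants $c,C,\varepsilon_0>0$ such that, for all $N$, $n$ and $\varepsilon\le\varepsilon_0$,*

$$\frac{c\,\Phi}{\ln^2(2Nn)}\le Q(N,n,\varepsilon)\le C\,\Phi,\qquad\Phi=n\cdot\min\Big\{\frac1{\varepsilon^2},\ (N+n)\ln\frac1\varepsilon\Big\}.$$

**Proof.** For $L$-Lipschitz convex losses on a set of diameter $D$, the two-point method of [3] with a sufficiently small difference step has expected average regret $O(LD\sqrt{n/T})$ after $T$ steps. Run it on $\mathcal X'$ with a uniformly random agent at each step, and average the iterates. Markov's inequality gives $Q\le Cn/\varepsilon^2$. Theorem 1 supplies the other upper bound.

For $\varepsilon\le(2Nn)^{-C}$, the lower bound is Theorem 3. Otherwise $\ln(1/\varepsilon)\le C\ln(2Nn)$, and it suffices to prove

$$Q\ge\frac{c\,n\min\{N,\varepsilon^{-2}\}}{\ln(2N)}\qquad\text{and}\qquad Q\ge\frac{c\,n\min\{n,\varepsilon^{-2}\}}{\ln(2n)}.\tag{9}$$

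For one function on the Euclidean ball and $n$ above an absolute constant, the second inequality is the theorem of Zhang *et al.*, as stated in [14, Theorem 3.3]. It extends to $N$ agents by giving them the same cost. For bounded $n$, it follows from the case $M=1$ below.

For the first inequality, split the agents into $M\le N$ classes with shares $w_j\in[\frac1{2M},\frac2M]$. On the unit ball, give class $j$ the cost $a_j^\top x+\frac\rho2\|x\|^2$, where the $a_j$ are independent $\mathcal N(0,I_n/n)$ and $\rho=10/\sqrt M$. Let $\bar a=\sum_jw_ja_j$. By Markov's inequality and Gaussian concentration, with probability at least $0.9$ we have $\|\bar a\|\le\rho$ and all costs are $C\sqrt{\ln(2M)}$-Lipschitz. On this event

$$\bar f(x)-\bar f^\star=\frac{\|\rho x+\bar a\|^2}{2\rho}.$$

After at most $Mn/2$ measurements, Lemma 3 shows that $G=\rho\hat x+\bar a$ is conditionally Gaussian, with covariance of trace $V\ge1/(8M)$. Any such vector satisfies $\mathbb Ee^{-u\|G\|^2}\le(1+2uV)^{-1/2}$ for $u>0$. Taking $u=100/V$ gives

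$$\mathbb P(\|G\|^2\le V/100)\le e/\sqrt{201}<0.2 .$$

So with probability at least $0.7$ the instance is admissible and the gap is at least $c/\sqrt M$. Hence $Q>Mn/2$ whenever $M\ln(2M)\le c\,\varepsilon^{-2}$. The largest such $M\le N$ yields (9). $\blacksquare$

## V. Comparison with the State-of-the-Art Algorithms

The table lists proved bounds on the total number of measurements for problem (1). The two lower bounds refer to high accuracy. The comparison is analytical, and no simulations are reported.

| Result | Total number of measurements |
|---|---|
| Surplus pseudo-gradient method [6] | $N\varepsilon^{-2}$, times factors depending on $n$, $\mathcal G$ and $\ln(1/\varepsilon)$ |
| Two-point method [3], one random agent per step | $O(n\varepsilon^{-2})$ |
| Cutting planes [10], [11], or [12] with finite differences | $Nn^2\ln(1/\varepsilon)$, up to logarithmic factors |
| **Theorem 1** | $O(n(N+n)\ln(1/\varepsilon))$ |
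| Earlier lower bounds for one function [14] | $\Omega(n^2+n\ln(1/\varepsilon))$ |
| **Theorem 3** | $\Omega(n(N+n)\ln(1/\varepsilon)/\ln(2Nn))$ |

For $N=n$, the cost of one digit of accuracy falls from order $n^3$ to order $n^2$. By Corollary 1, random-direction methods are near-optimal down to $\varepsilon\approx(N+n)^{-1/2}$, and algorithm (3) is near-optimal below that level. The price is local computation: the agents maintain a localization set, whereas in [6] each stores only a few vectors.

## VI. Conclusions

Minimizing a sum of $N$ non-smooth convex costs in $\mathbb R^n$ from function values takes about $n(N+n)$ measurements per digit of accuracy. This count has been attained on every strongly connected directed graph, together with almost sure convergence to an optimal solution. No algorithm can improve it at high accuracy by more than a factor $O(\ln(2Nn))$. We have not closed this last factor, and we do not know whether the same count is possible with $O(n)$ memory per agent.

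## Appendix

### Proof of Lemma 4

In both parts we bound the probability of a hit under the unconditioned Gaussian law, intersected with the conditioning event where needed. That event has probability at least $1/2$, so a bound of $1/8$ suffices.

For part 1), we have $\mathbb E\sum_i\|a_i\|^2=\kappa^2/2$. By Markov's inequality, the conditioning event has probability at least $1/2$, and on it $\|p\|\le1/8$. Each of the first $q$ queries is chosen after fewer than $Nn/2$ answers. By Lemma 3, $p$ is then conditionally Gaussian with covariance

$$\frac{\kappa^2}{2N^3n}\sum_i\Pi_i,\qquad\sum_i\operatorname{rank}\Pi_i\ge\frac{Nn}2 .$$

In some direction, its standard deviation is therefore at least $\kappa/(2N\sqrt n)$. So the query lies within $\delta$ of $p$ with probability at most $2N\sqrt n\,\delta/\kappa$. Summing over $q\le Nn$ queries gives at most $1/8$.

For part 2), let $\sigma=1/(12\sqrt n)$. By [22, Theorem II.13], with probability at least $1-2e^{-u^2/2}$ all singular values of $A$ lie within $\sigma(\sqrt M+u)$ of $\sigma\sqrt n$. Taking $u=\sqrt n/4$ shows that the conditioning event $E$ has probability at least $1-2e^{-2}>1/2$.

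By the minimax theorem, $p=-A\mu$, where $\mu$ minimizes $\|A\mu\|$ over the probability simplex. On $E$ we have $\|p\|\le1/8$, and comparison with the uniform vector gives

$$\frac{\|\mu\|}{24}\le\|A\mu\|\le\frac1{8\sqrt M},\qquad\text{so}\qquad\|\mu\|\le\frac3{\sqrt M}.$$

Assign each of the first $q$ queries to the smallest index that attains the maximum in its answer. Let $J_j$ be the set of query numbers assigned to $j$. At most $4q/n\le M/36$ indices have $|J_j|>n/4$. By the Cauchy–Schwarz inequality, they carry $\mu$-mass at most $1/2$ on $E$. Hence some index $j$ has both $|J_j|\le n/4$ and $\mu_j\ge1/(2M)$.

Suppose also that the $l$-th query point $y^l$ is within $\delta$ of $p$, for some $l\le q$. Since $\mu_ja_j=-p-\sum_{j'\ne j}\mu_{j'}a_{j'}$, we obtain

$$\operatorname{dist}\big(a_j,\ \operatorname{span}\{y^l,\ a_{j'}:j'\ne j\}\big)\le2M\delta.\tag{10}$$

Now fix $j$, $l$ and a set $J\subseteq\{1,\dots,q\}$ with $|J|\le n/4$. Consider a modified run in which a query $y$ is answered by $a_j^\top y$ if its number is in $J$, and by $\max_{j'\ne j}a_{j'}^\top y$ otherwise. When $J=J_j$, the modified run coincides with the true run, by induction on the queries. A hit on $E$ thus implies that (10) holds in the modified run for some triple $(j,l,J)$.

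For a fixed triple, condition on the other columns. The modified run then makes at most $n/4$ linear observations of $a_j$. By Lemma 3, given its answers, $a_j$ is Gaussian with covariance $\sigma^2\Pi$, where $\operatorname{rank}\Pi\ge3n/4$. Let $W$ be the set of vectors in the range of $\Pi$ that are orthogonal to the span in (10). Then $\dim W\ge3n/4-M\ge n/2$.

In an orthonormal basis of $W$, the coordinates of $a_j$ are independent Gaussians of variance $\sigma^2$. Inequality (10) forces each of them into $[-2M\delta,2M\delta]$. Its probability is therefore at most

$$(2M\delta/\sigma)^{n/2}\le\big(\tfrac32n^{-3/2}\big)^{n/2}.$$

There are at most $Mq(q+1)^{n/4}\le n^3n^{n/2}$ triples. For $n\ge64$, the probability of a hit together with $E$ is at most

$$n^3\big(\tfrac32n^{-1/2}\big)^{n/2}\le n^32^{-n}\le\tfrac18.\qquad\blacksquare$$
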